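# Price of Anarchy Analysis for Block Size Decisions in Finite Longest-Chain Races

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proof-of-work blockchain, a larger block collects more fees but travels more slowly. It has been argued that this trade-off makes a block size limit unnecessary. The argument is usually made for a single-block race, where a pool cannot profit by mining on its own block while its rivals wait for it. We study the race to $K$ blocks under the exact longest-chain rule, with fixed difficulty and forks of any depth. Any number $n\ge2$ of honest pools each choose a block size. Let $M=\max\{3,K,1/h_{\min}\}$, where $h_{\min}$ is the smallest share of computing power. For concave nondecreasing rewards, we prove that in every pure or mixed Nash equilibrium with bounded support, at most $\log^{O(1)}M$ blocks are mined in expectation per block of chain growth. The bound depends neither on the network speed nor on the size limit, which may be absent. If fees are linear, network speeds are equal and no pool exceeds a $1/\mathrm{polylog}(M)$ share, all such equilibria approach the block size predicted by Rizun, and the factor is at most $2+o(1)$. No constant bound on the shares suffices for this. For large $K$ and $n\le\frac13\log\log K$, we construct nearly equal shares, a large size limit and a possibly mixed equilibrium in which one pool owns almost the whole chain and the factor is $(1-o(1))n$.

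## 1 Introduction

Bitcoin [14] records transactions in a chain of blocks. The miner of a block receives a subsidy together with the fees of the transactions in it. The protocol limits the size of a block, and whether this limit is needed has long been disputed.

The case for a limit comes from propagation. Under proof-of-work (PoW), miners who have not yet received a block keep working at its height, and much of that work is lost. Suppose that blocks take $\Delta$ mean solving times to spread among small miners. Then $1+\Delta$ blocks are mined for each block of chain growth [19], and the tolerable adversarial power falls accordingly [5]. Without a limit, the protocol places no bound on $\Delta$. The case against a limit is that miners will bound $\Delta$ themselves, because a slow block is likely to be orphaned.

Game theory has been used to examine the second argument. Rizun [16] derived the best size for a miner who takes the orphaning risk as given, and concluded that a fee market exists without a limit. Houy [9] solved a two-player race for one block, and Jiang and Wu [11] studied a single-block game among heterogeneous miners. Fabi [6] found a unique symmetric equilibrium in a model of the same trade-off. Our starting point is the work of Chen, Cheng, Xu and Cao [4], who set up replicator dynamics for $n$ pools playing single-block races and analyzed the stable states for two pools.

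A single-block race omits an effect that Hudson [10] raised against Rizun's argument: a pool does not orphan its own blocks. It can extend its own slow block at once, so a delay also handicaps its rivals. Sakurai and Shudo [18] and Maeda et al. [12] quantify this effect to first order in the delays, allowing at most two blocks per round. Such expansions cannot decide whether equilibrium delays are small in the first place. Mueller-Frank, Pan and Tamuz [13] give an equilibrium in which a minority miner owns the chain, but there the miners ignore each other's blocks. We know of no earlier bound on the work lost in equilibrium when honest pools choose unrestricted sizes under the exact longest-chain rule.

In this work we extend the race underlying [4,11] from one block to $K$ blocks. We measure waste by the *overhead*, the expected number of blocks mined per block of chain growth. Its worst equilibrium value is the price of anarchy. With $M$ as in the abstract, and for equilibria with bounded support, we prove three results.

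1. For all computing powers, network speeds, concave nondecreasing rewards and size limits, the overhead is at most $\log^C M$, where $C$ is an absolute constant (Theorem 1).
2. With linear fees, equal speeds and all shares at most $\log^{-C}M$, every equilibrium is close to Rizun's prediction when $M$ is large (Theorem 2).
3. With $n\le\frac13\log\log K$ suitably chosen, nearly equal pools and a large limit, the overhead can be $(1-o(1))n$. The corresponding set of profiles attracts an open set of states under the replicator dynamics (Theorem 3).

The exponent $C$ given by our proofs is in the thousands, and we have not tried to reduce it. The results are therefore asymptotic and make no numerical recommendation for Bitcoin.

Section 2 describes the race and its payoffs. Section 3 proves the general bound and then treats small pools and nearly equal pools. Section 4 concludes. The longer proofs are in the Appendix.

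## 2 System Model and Expected Rewards of Mining Pools

Let $N=\{1,\dots,n\}$, $n\ge2$, be the set of pools, with computing powers $h_i>0$ summing to one. The difficulty is fixed, and time is scaled so that the pools find blocks according to independent Poisson processes of rates $h_i$.

Before the race, pool $i$ chooses one finite size $B_i\in[0,\bar B]$ for all its blocks, where $0<\bar B\le\infty$. It knows its own blocks at once. Each of them is *published*, meaning that it reaches all other pools, after the delay $q_i=\rho_iB_i$, where $\rho_i>0$. We regard $q_i\in[0,\bar q_i]$, with $\bar q_i=\rho_i\bar B$, as the strategy of pool $i$.

All pools start from a common block of height zero. Each mines on the longest chain it knows, keeping the first one seen in a tie. The first chain of height $K$ to be published is the *main chain*. If pool $i$ has $m_i(\mathbf q)$ blocks on it in expectation, its payoff is
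$$U_i(\mathbf q)=v_i(q_i)\,m_i(\mathbf q).$$
The reward $v_i\ge0$ is continuous, concave, nondecreasing, and positive on $(0,\infty)$.

In the *linear model*, all $\rho_i$ equal $\rho$ and a block pays $R+\alpha B_i$, with $R\ge0$ and $\alpha>0$. The reward is then proportional to $\beta+q_i$, where $\beta=\rho R/\alpha$. For $K=1$ this gives the expected reward used in [4,11].

An *equilibrium* will mean a pure or mixed Nash equilibrium $\sigma$ whose strategies have bounded supports. Boundedness is automatic if $\bar B<\infty$ or if $\sigma$ is pure. It excludes the heavy-tailed mixtures known from price competition with unbounded profits [2].

A *path* is a sequence $\pi\in N^K$, whose positions we call *levels*. A *run* is a maximal interval of levels on which $\pi$ is constant. Let the *weights* $w_{i,k}$ be independent exponential variables of rates $h_i$, and put $w_i(I)=\sum_{k\in I}w_{i,k}$. The *cost* of a path is the sum of $w_i(I)+q_i$ over its runs $I$, where $i$ is the pool of the run.

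**Lemma 1.** *The race can be coupled with the weights so that the sequence of miners on the main chain is the almost surely unique cheapest path. Its cost $X(\mathbf q)$ is the publication time of the main chain.*

*Proof.* Let $A_{i,k}$ be the first time pool $i$ holds a chain of height $k$, and let $X_k$ be the first publication time at height $k$. By memorylessness, pool $i$ may start a fresh clock $w_{i,k}$ at time $A_{i,k-1}$. Then
$$X_k=\min_j\,(A_{j,k-1}+w_{j,k}+q_j),\qquad A_{i,k}=\min\{A_{i,k-1}+w_{i,k},\,X_k\}.$$
A clock abandoned at time $X_k$ does not attain the first minimum, so including it is harmless. The first-seen rule selects the minimizing terms, and unrolling the recursion proves the claim. ∎

By uniqueness and dominated convergence, payoffs are continuous. We write $r_i(\mathbf q)$ for the expected number of runs of $i$ on the main chain. To *hand* some levels to a pool is to change a path to that pool on those levels.

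Let $\tau$ be the first time some pool holds a chain of height $K$. The overhead is $\mathrm{ov}=\mathbb E\tau/K$. Since blocks are found at total rate one, $\mathbb E\tau$ is the expected number of blocks found by time $\tau$. Thus $\mathrm{ov}\ge1$, with equality for empty blocks. Moreover,
$$\mathrm{ov}\le\frac1{\max_ih_i},\qquad\text{and}\qquad \mathrm{ov}\le x+\frac1y\ \text{ if pools of total power $y$ have delays at most $x$.}\tag{1}$$
For the first bound, use the largest pool at every level. For the second, use at each level the smallest weight among the given pools.

**Conventions.** From now on $M$ is any number with $M\ge\max\{3,K,1/\min_ih_i\}$, so $n\le M$. In the proofs $M$ is sufficiently large, and $\Lambda=\lceil\log^2M\rceil$. Logarithms are natural. A quantity is *negligible*, written $\mathrm{negl}$, if it is at most $M^{O(1)}e^{-c\Lambda}$ with absolute constants and $c>0$. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. By Bernstein's inequality, w.h.p.
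$$\bigl|\,w_i(I)-|I|/h_i\,\bigr|\le\Lambda\sqrt{|I|}/h_i\quad\text{for all pools $i$ and intervals $I$.}\tag{2}$$
When delays are at most $M^{O(1)}$, the largest path cost has second moment $M^{O(1)}$. Events of negligible probability then have a negligible effect on expected costs.

## 3 Equilibrium Analysis for Block Size Decisions

### 3.1 Analysis Scheme for the General Case

**Theorem 1.** *An equilibrium exists. There is an absolute constant $C$ such that, for all powers, speeds, rewards and limits allowed in Section 2, every equilibrium satisfies*
$$\sum_{i\in N}\mathbb E\min\{1,h_iq_i\}\le\log^CM\qquad\text{and}\qquad\mathrm{ov}\le\log^CM.$$

As in smoothness arguments [17], we add up the gains from suitable deviations. The difficulty is that a shorter delay need not give a pool more blocks, and that it can change the main chain over long distances. We first record what equilibrium implies. Write $m_i(q)=m_i(q,\sigma_{-i})$.

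**Lemma 2.** *An equilibrium exists. In any equilibrium, every $q>0$ in the support of $\sigma_i$ satisfies $q\le M^6$ and*
$$m_i(q)\ge\frac{q'}q\,m_i(q')\quad(0\le q'\le q),\qquad m_i(q)\ge\frac{h_i}{20q}\quad\text{if }q\ge1.\tag{3}$$

The next lemma lets us count runs in place of blocks, whatever the other pools do.

**Lemma 3.** *For every $\mathbf q\in[0,M^6]^n$, w.h.p. every run of every pool $i$ on the main chain has length at least $\Lambda^{-7}\min\{K,(h_iq_i)^2\}$.*

For the main lemma, put
$$P=\Lambda^{61},\qquad Q=P^{12},\qquad\kappa_1=\Lambda^{-12},\qquad\kappa_2=P^{-2}.$$
Given $h>0$ and $b\ge1$, call a pool *active* if $h\le h_i<2h$ and $b\le q_i<2b$. Put $\omega=\min\{1,hb\}$.

**Lemma 4.** *Let $\mathbf q\in[0,M^6]^n$. Let $G$, $\{i\}$ and $J$ be disjoint sets of active pools with $|G|\ge Q/(2\omega)$ and $|J|\le4Q/\omega$. Suppose $h_p\ge h_i\ge h_j$ for all $p\in G$ and $j\in J$. Then*
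$$\kappa_1m_i(\kappa_1b,\mathbf q_{-i})+\kappa_2m_i(\kappa_2b,\mathbf q_{-i})\ \ge\ \frac{16\omega}Q\sum_{j\in J}m_j(\mathbf q)-\mathrm{negl}.$$

**Remark 1.** One pool can thus undercut many rivals at once. If a rival's run starts at an ordinary pace, the deviator has a fair chance of taking its first levels. If the run starts unusually fast, the fast start serves as a signal for a coupling in which the deviator receives the rival's future weights and takes the whole run.

Lemmas 2–4 are proved in Appendices A–C.

*Proof of Theorem 1.* It suffices to treat large $M$, since we may increase $M$ to a constant and then enlarge $C$. Fix powers of two $h\in[1/(2M),1]$ and $b\in[1,M^6]$.

List the pools with $h\le h_i<2h$ by decreasing power. Cut the list greedily into consecutive groups $G_0,\dots,G_t$, each containing between $Q/\omega$ and $2Q/\omega$ active pools in expectation. The remainder contains fewer than $Q/\omega$ in expectation. Pools randomize independently, so by Chernoff's bound w.h.p. each group has between $Q/(2\omega)$ and $4Q/\omega$ active pools. Define
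$$V_s=\mathbb E\sum_{i\in G_s,\ i\text{ active}}m_i(\mathbf q).$$
Then $V_s\le K$, and $V_s\ge M^{-8}$ by (3).

Also by (3), an active delay $q$ in the support of $\sigma_i$ satisfies
$$m_i(q)\ge\tfrac14\bigl(\kappa_1m_i(\kappa_1b)+\kappa_2m_i(\kappa_2b)\bigr).$$
For $1\le s<t$, apply Lemma 4 to each active $i\in G_s$, taking for $G$ and $J$ the active members of $G_0$ and $G_{s+1}$. Averaging over profiles gives
$$V_s\ge\frac14\cdot\frac Q{2\omega}\cdot\frac{16\omega}Q\,V_{s+1}-\mathrm{negl}\ge\frac32V_{s+1}.$$
Hence $t=O(\log M)$, and the expected number of active pools is $O(\omega^{-1}Q\log M)$.

An active pool has $\min\{1,h_iq_i\}\le4\omega$. There are $O(\log^2M)$ pairs $(h,b)$, and delays below one contribute at most one in total. Therefore
$$\sum_i\mathbb E\min\{1,h_iq_i\}=O(Q\log^3M)\le W/2,\qquad\text{where }W=\Lambda^2Q.$$
This proves the first bound.

If $\max_ih_i\ge1/(4W)$, then $\mathrm{ov}\le4W$ by (1). Otherwise, a pool with $q_i>4W$ has $\min\{1,h_iq_i\}\ge4Wh_i$. By Chernoff's bound, $\sum_i\min\{1,h_iq_i\}\le W$ w.h.p. Thus
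$$\text{w.h.p. the pools with }q_i\le4W\text{ have total power at least }3/4.\tag{4}$$
Now (1) gives $\mathrm{ov}\le4W+2$. ∎

### 3.2 A Case Study of Small Mining Pools

Consider the linear model, with $\bar q=\rho\bar B$. Rizun's miner [16] maximizes $(R+\alpha B)e^{-\rho B}$, and so chooses the delay
$$q^*=\min\{\bar q,\ \max\{0,1-\beta\}\}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, for every $\varepsilon>0$ and all $M\ge M_0(\varepsilon)$, the following holds in the linear model. If $\max_ih_i\le\log^{-C}M$, then in every equilibrium:*

1. *every delay used by any pool is within $\varepsilon$ of $q^*$;*
2. *the expected number of main-chain blocks of pool $i$ lies between $(1-\varepsilon)h_iK$ and $(1+\varepsilon)h_iK$;*
3. *$1+q^*-\varepsilon-2/K\le\mathrm{ov}\le1+q^*+\varepsilon\le2+\varepsilon$.*

The proof is in Appendix D. In particular, $\mathrm{polylog}(K)$ equal pools are enough for a fee market to work without a limit. The constant $2$ is approached in long races with no subsidy and no limit.

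### 3.3 A Case Study of Nearly Equal Mining Pools

One might expect Theorem 2 to hold whenever all shares are below some small constant. It does not, and the failure persists under the kind of learning considered in [4]. For a continuum of sizes, the replicator dynamics [15] are
$$\dot\sigma_i(A)=\int_A\bigl(U_i(q,\sigma_{-i})-U_i(\sigma)\bigr)\,\sigma_i(dq).$$

**Theorem 3.** *Fix $R,\alpha,\rho$ in the linear model, and fix $\varepsilon>0$. Let $K$ be sufficiently large and $2\le n\le\frac13\log\log K$. There are powers with $|nh_i-1|\le\varepsilon$, a finite limit $\bar B$ and intervals $\mathcal B_i$ of delays such that:*

1. *at every profile in $\prod_i\mathcal B_i$, we have $m_1\ge(1-\varepsilon)K$ and $\mathrm{ov}\ge(1-\varepsilon)n$;*
2. *some equilibrium, possibly mixed, is supported in $\prod_i\mathcal B_i$;*
3. *from a nonempty set of initial states that is open in total variation, the replicator dynamics drive every $\sigma_i(\mathcal B_i)$ to one exponentially fast.*

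The proof is in Appendix E. The pools settle on widely separated block sizes, and all but the first win only blocks near the two ends of the race. To win a substantial part of the chain, one of these pools would have to shrink its blocks to about the size used by the next pool. The lost fees outweigh that gain.

Theorems 1 and 3 together with (1) give the following.

**Corollary 1.** *For $n$ pools, the supremum of the equilibrium overhead over all other parameters is exactly $n$. For large $M$, its supremum over all games with $K\le M$ and $\min_ih_i\ge1/M$ lies between $\frac14\log\log M$ and $\log^CM$.*

## 4 Conclusions

In a finite longest-chain race, the pools' own incentives keep the overhead polylogarithmic, however slow the network and however generous the limit. In the linear model, polylogarithmically small pools behave as the single-block theory predicts. No fixed degree of decentralization guarantees this for all horizons.

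The gap in Corollary 1 remains open, and we do not know whether the equilibrium in Theorem 3 can be taken pure. Our results do not cover an infinite horizon, difficulty adjustment, or sizes that change during a race.

## References

1. Basu, K., Weibull, J.W.: Strategy subsets closed under rational behavior. Economics Letters **36**, 141–146 (1991)
2. Baye, M.R., Morgan, J.: A folk theorem for one-shot Bertrand games. Economics Letters **65**, 59–65 (1999)
3. Boucheron, S., Lugosi, G., Massart, P.: A sharp concentration inequality with applications. Random Structures & Algorithms **16**, 277–292 (2000)
4. Chen, J., Cheng, Y., Xu, Z., Cao, Y.: Evolutionary equilibrium analysis for decision on block size in blockchain systems. arXiv:2110.09765 (2021)
5. Dembo, A., Kannan, S., Tas, E.N., Tse, D., Viswanath, P., Wang, X., Zeitouni, O.: Everything is a race and Nakamoto always wins. In: ACM CCS (2020)
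6. Fabi, M.: Latency tradeoffs in blockchain capacity management. CREST Working Paper 2024-10 (2024)
7. Feller, W.: An Introduction to Probability Theory and Its Applications, vol. II, 2nd edn., Section XVI.7. Wiley (1971)
8. Glicksberg, I.L.: A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. Proc. AMS **3**, 170–174 (1952)
9. Houy, N.: The Bitcoin mining game. Ledger **1**, 53–68 (2016)
10. Hudson, D.: Comment on [16]. bitcoin-dev mailing list (4 August 2015)
11. Jiang, S., Wu, J.: Bitcoin mining with transaction fees: A game on the block size. In: IEEE Blockchain, pp. 107–115 (2019)
12. Maeda, F., Sakurai, A., Nakai, T., Shudo, K.: On the incentive compatibility of block propagation in Bitcoin. arXiv:2606.06860 (2026)
13. Mueller-Frank, M., Pan, M., Tamuz, O.: Decentralized equilibrium for Bitcoin mining. arXiv:2604.06092 (2026)
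14. Nakamoto, S.: Bitcoin: A peer-to-peer electronic cash system (2008)
15. Oechssler, J., Riedel, F.: Evolutionary dynamics on infinite strategy spaces. Economic Theory **17**, 141–162 (2001)
16. Rizun, P.R.: A transaction fee market exists without a block size limit. Working paper (2015)
17. Roughgarden, T.: Intrinsic robustness of the price of anarchy. Journal of the ACM **62**(5) (2015)
18. Sakurai, A., Shudo, K.: The rich get richer in Bitcoin mining induced by blockchain forks. arXiv:2506.13360 (2025)
19. Sompolinsky, Y., Zohar, A.: Secure high-rate transaction processing in Bitcoin. In: Financial Cryptography (2015)

## Appendix

### A. Proof of Lemma 2

By continuity, every point of the support is a best response. Concavity gives $v_i(q')\ge(q'/q)v_i(q)$, which proves the first part of (3).

With probability at least $(1-e^{-h_i})e^{-2}\ge h_i/20$, we have $w_{i,1}\le1$ and $w_{j,1}>2$ for all $j\ne i$. If $q_i=1$, any path that does not start with $i$ is then improved by handing level one to $i$. So $m_i(1)\ge h_i/20$, and the second part of (3) follows.

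Let $D$ be the largest point of any support, and suppose $D>M^6$. Put $\delta=\sqrt D$. All weights are below $\delta/K$, except with probability $\eta\le M^2e^{-\delta/M^2}\le De^{-D^{1/6}}$. When they are, a pool whose delay exceeds another pool's delay by at least $\delta$ wins nothing. Define
$$\Pi(x)=\prod_j\Pr(q_j\ge x),\qquad\mu_j(x)=\mathbb E[m_j(\mathbf q);\,q_j\ge x].$$
Then $\sum_j\mu_j(x)\le K(\Pi(x-\delta)+\eta)$.

Let $0.9D\le x\le D$. If all its rivals have delays at least $x$, a pool that deviates to $x-\delta\ge0.8D$ wins every level with probability at least $1-\eta$. By (3), $\mu_j(x)\ge\frac34K\Pi(x)$ for each $j$. Since $n\ge2$,
$$\Pi(x)\le\tfrac23\bigl(\Pi(x-\delta)+\eta\bigr).$$
Iteration gives $\Pi(D-2\delta)\le(2/3)^{\delta/10-3}+2\eta$. By the second part of (3), every $j$ satisfies
$$\Pr(q_j\ge D-\delta)\le20DM\,\mu_j(D-\delta)\le20DM^2\bigl(\Pi(D-2\delta)+\eta\bigr).$$
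This is smaller than any fixed power of $1/D$. A pool $i$ with $D$ in its support has $m_i(D)\le K(\Pr(q_j\ge D-\delta)+\eta)$ for $j\ne i$, contradicting (3). Thus $D\le M^6$.

A game with continuous payoffs and compact intervals of strategies has a mixed equilibrium [8]. This covers $\bar B<\infty$. If $\bar B=\infty$, take an equilibrium for a finite limit with all $\bar q_i\ge M^7$. It is supported in $[0,M^6]^n$. A deviation by $i$ to $q>M^7$ wins a block only if $w_j([1,K])\ge q/2$ for $j\ne i$. It therefore pays at most $qv_i(1)K^2e^{-q/(2M^2)}<v_i(1)h_i/20$, which is less than the payoff of delay one. So the equilibrium survives the removal of the limit. ∎

### B. Proof of Lemma 3

We work with the original Poisson processes, writing $(t,i)$ for a block found by $i$ at time $t$. Put $(t,i)\prec(t',j)$ if $t<t'$ and either $i=j$ or $t+q_i\le t'$. This relation is transitive. The miner of a block knows exactly the blocks that precede it. Hence the height of a block is the length of the longest $\prec$-chain ending in it.

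**Concentration.** For a time interval $S$, let $C_p(S)$ count the blocks found by $p$ in $S$. Let $H(S)$ be the length of the longest $\prec$-chain of blocks both found and published in $S$. We claim that w.h.p., for all $S\subseteq[0,M^7]$ and all $F\in\{H,C_1,\dots,C_n\}$,
$$\bigl|\sqrt{F(S)}-\sqrt{\mathbb EF(S)}\bigr|\le\Lambda.\tag{5}$$

We use an inequality from [3], familiar from longest increasing subsequences. Consider a property of sequences that is inherited by subsequences. If $Z$ is the largest length of a subsequence of independent variables with that property, then
$$\Pr(|Z-\mathbb EZ|\ge y)\le2\exp\bigl(-y^2/(2\mathbb EZ+2y/3)\bigr).$$
This applies to $F(S)$: divide $S$ into small cells, keep the first block in each, and let the mesh tend to zero. A union bound gives (5), with $\Lambda/2$ in place of $\Lambda$, for intervals with integer endpoints. W.h.p. at most $\Lambda$ blocks are found or published in any unit interval. Rounding the endpoints thus changes $F$ by at most $2\Lambda$ and its mean by at most $2$. This proves (5).

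The mean $\mathbb EF(S)$ depends only on the length of $S$. So for intervals $S,S'$ of equal length,
$$F(S)\ge g\quad\Longrightarrow\quad F(S')\ge g-4\Lambda\sqrt g.\tag{6}$$
By (2), w.h.p. the race ends before time $M^7$.

**A short run.** Let $z_1\prec\dots\prec z_K$ be the main chain, and let $z_{k+1},\dots,z_{k+L}$ be a run of $i$ with $L<K/\Lambda^7$. By Lemma 1, reversing the levels preserves the law of the sequence of miners. It therefore suffices to treat runs followed by at least $K/3$ levels. Put
$$g=L+\lceil\Lambda^3\sqrt L\rceil\le2\Lambda^3L\le K/3.$$
Let $z_{k+1}$ be found at time $s$, and let $z_{k+L}$ be published at time $s'$. Let $z=z_{k+L+g}$ be found by pool $p$ at time $t\ge s'$.

The blocks of $i$ found in $(s'-q_i,\,t-q_i)$ form a chain strictly between $z_{k+L}$ and $z$. There are thus fewer than $g$ of them, and (5) gives
$$h_i(t-s')\le(\sqrt g+\Lambda)^2.\tag{7}$$

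Next we show that $s'-s<t-s'$. Let $y$ be the first block of the run containing $z$, found at time $t_y\in[s',t]$. Let $g_1$ be the number of main-chain blocks strictly between $z_{k+L}$ and $y$. Then $H([s',t_y])\ge g_1$ and $C_p([t_y,t])\ge g-g_1$.

Suppose $s'-s\ge t-s'$. Then $(s,t_y)$ contains three successive disjoint open intervals, of lengths $t_y-s'$, $t_y-s'$ and $t-t_y$. Take chains attaining $H$ in the first two, and the blocks of $p$ in the third. Together they form a chain preceding $y$. If $k\ge1$, this chain follows $z_k$, which is published by time $s$. By (6), its length is at least
$$2g_1+(g-g_1)-12\Lambda\sqrt g>g_1+L.$$
This contradicts the fact that $y$ has height $k+L+g_1+1$.

Finally, $[s,s'-q_i]$ contains at least $L$ blocks of $i$, so $h_i(s'-q_i-s)\ge L-2\Lambda\sqrt L$ by (5). Combining this with $s'-s<t-s'$ and (7) gives
$$h_iq_i\le(\sqrt g+\Lambda)^2-L+2\Lambda\sqrt L\le2\Lambda^3\sqrt L.$$
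Hence $L\ge(h_iq_i)^2/\Lambda^7$. ∎

### C. Proof of Lemma 4

Put
$$a=hb,\qquad\ell=\min\{K,\lceil a\rceil^2\},\qquad L=\Lambda\ell.$$
Let $\pi$ be the cheapest path at $\mathbf q$. Write $m_J=\sum_{j\in J}m_j(\mathbf q)$ and $r_J=\sum_{j\in J}r_j(\mathbf q)$. By (2), w.h.p. active pools with $h_p\ge h_j$ satisfy
$$w_p(I)\le w_j(I)+2\Lambda\sqrt{|I|}/h\quad\text{for all intervals }I.\tag{8}$$

**Step 1: Run lengths.** W.h.p. every run in $\pi$ of a pool $j\in J\cup\{i\}$ has length at most $L$. This is clear if $\ell=K$. Otherwise fix $p\in G$. On an interval $I$ of length $\ell$,
$$h_j\bigl(w_j(I)-w_p(I)\bigr)\ge\Gamma-\Gamma',$$
where $\Gamma,\Gamma'$ are independent sums of $\ell$ standard exponentials. We have $4bh_j\le8\sqrt\ell$. The probability that $\Gamma-\Gamma'>8\sqrt\ell$ is positive for each $\ell$ and has a positive limit. So $w_j(I)-w_p(I)>4b$ with probability at least an absolute constant.

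Such an interval cannot lie inside a run of $j$, because handing it to $p$ adds less than $4b$ in delays. A run longer than $L$ starts with $\Lambda$ disjoint intervals of length $\ell$. Independence and a union bound over pools and starting levels prove the claim.

In the other direction, let $0<\kappa\le1$. By Lemma 3, in any profile in $[0,M^6]^n$, w.h.p.
$$\text{a pool with power at least $h$ and delay at least $\kappa b$ has no run shorter than }\kappa^2\ell/\Lambda^8.\tag{9}$$
For $a<1$ this is trivial, since then $\ell=1$.

**Step 2: Removing pool $i$.** W.h.p. each run of $i$ in $\pi$ can be handed to pools of $G$ at an extra cost of at most $\Lambda^2b$. If $a\ge1$, hand it to a single pool. By (8) this costs at most $2b+4\Lambda^{3/2}b$. If $a<1$, the run has at most $\Lambda$ levels and $G$ has power at least $Q/(2b)$. W.h.p. every level then has a pool of $G$ with weight at most $b$, so each level costs at most $3b$.

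Call the resulting path $\tilde\pi$. It avoids $i$ and has the same runs of $J$ as $\pi$. We may therefore replace the weights of $i$ by independent copies $w'_{i,k}$ without changing its cost. Inequality (8) holds w.h.p. for these copies too.

**Step 3: From savings to blocks.** Let $\kappa\in\{\kappa_1,\kappa_2\}$ and $\mathbf q'=(\kappa b,\mathbf q_{-i})$. Say that $\kappa$ *saves* $\gamma$ if we can construct weights with the correct joint law, and a path, whose expected cost at $\mathbf q'$ is at most
$$\mathbb E\,\mathrm{cost}(\tilde\pi)-\gamma b\,r_J+\mathrm{negl}.$$
In that case $\mathbb EX(\mathbf q)-\mathbb EX(\mathbf q')\ge\gamma b\,r_J-\Lambda^2b\,r_i(\mathbf q)-\mathrm{negl}$. Evaluating each cheapest path at the other profile gives
$$(q_i-\kappa b)\,r_i(\mathbf q)\le\mathbb EX(\mathbf q)-\mathbb EX(\mathbf q')\le(q_i-\kappa b)\,r_i(\mathbf q').$$
So $r_i(\mathbf q)\le r_i(\mathbf q')$ and $(2+\Lambda^2)\,r_i(\mathbf q')\ge\gamma r_J-\mathrm{negl}$. By (9) and the bound $m_J\le Lr_J+\mathrm{negl}$,
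$$\kappa\,m_i(\mathbf q')\ge\kappa^3\gamma\,\Lambda^{-12}m_J-\mathrm{negl}.$$
It remains to show that $\kappa_1$ or $\kappa_2$ saves some $\gamma$ with
$$\kappa^3\gamma\ge16\Lambda^{12}\omega/Q.\tag{10}$$

If $a>\Lambda^2\sqrt\ell$, then $\ell=K$. Hand every run of $J$ to $i$, with delay $\kappa_1b$. By (8), each lowers the cost by at least $b-\kappa_1b-2b/\Lambda\ge b/2$. So $\kappa_1$ saves $1/2$, and (10) holds. From now on assume $a\le\Lambda^2\sqrt\ell$.

**Step 4: Heads of runs.** Put $u=1$ if $\ell\le\Lambda^{10}$, and $u=\lfloor\ell/\Lambda^9\rfloor$ otherwise. In both cases $L/u\le\Lambda^{11}$. A *grid point* is a level divisible by $u$. A *head* is an interval that ends at a grid point and has length in $[u,2u)$. By (9) with $\kappa=1$, w.h.p. every run of $J$ begins with exactly one head.

We shall define when a pool $j\in J$ is *fast* at a grid point $k$, and when $i$ is *ready* at $k$. Both notions will depend only on that pool's weights at levels up to $k$, and will have these properties.

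- **(a)** Pool $j$ is fast at $k$ with probability at most $2\omega/P$.
- **(b)** Suppose $j$ is not fast at $k$, and $I$ is a head ending at $k$. Given the original weights, $w'_i(I)\le w_j(I)-2\kappa_2b$ with probability at least $\omega P^{-3}$.
- **(c)** Pool $i$ is ready at different grid points independently, with a common probability of at least $\omega/8$. W.h.p., whenever $i$ is ready at $k$, we have $w'_i(I)\le w_j(I)+b/4$ for all $j\in J$ and all heads $I$ ending at $k$.

*Case $\ell\le\Lambda^{10}$.* Here $a\le\Lambda^7$. Put $x=\omega/(hP)$, so that $x\ge b/(\Lambda^7P)\ge4\kappa_2b$. Call $j$ fast if $w_{j,k}\le x$, and call $i$ ready if $w'_{i,k}\le b/4$. Properties (a) and (c) are immediate. Property (b) follows from $\Pr(w'_{i,k}\le x/2)\ge\omega/(4P)$.

*Case $\ell>\Lambda^{10}$.* Here $\omega=1$, $u\ge\Lambda$ and $a\Lambda^{-7}\le\sqrt u\le a\Lambda^{-4}$. Let $i$ always be ready, so that (c) follows from (8). Put $z=2\sqrt{\log P}$. Call $j$ fast at $k$ if some head $I$ ending at $k$ has
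$$h_jw_j(I)\le|I|-z\sqrt u.$$
A standard exponential $\xi$ satisfies $\mathbb Ee^{t(1-\xi)}\le e^{t^2/2}$ for $t\ge0$. Doob's inequality, applied backwards from $k$, bounds the probability in (a) by $e^{-z^2/4}=1/P$.

For (b) we use Cramér's moderate deviation theorem [7]. For $0\le y=o(g^{1/6})$, the probability that a sum of $g$ standard exponentials is at most $g-y\sqrt g$ is asymptotic to the standard normal tail at $y$. Since $z=O(\sqrt{\log\Lambda})$ and $|I|\ge u\ge\Lambda$,
$$\Pr\bigl(h_iw'_i(I)\le|I|-(z+1)\sqrt u\bigr)\ge P^{-2-o(1)}\ge P^{-3}.$$
On this event, $h_i\ge h_j$ gives $w_j(I)-w'_i(I)\ge\sqrt u/h_i\ge b/(2\Lambda^7)\ge2\kappa_2b$.

Call a run of $J$ *fast* if its pool is fast at the end of its head, and *ordinary* otherwise. One of the two kinds has expected number at least $r_J/2-\mathrm{negl}$.

**Step 5: Ordinary runs.** Suppose it is the ordinary kind. Hand the head of each ordinary run to $i$ whenever the event in (b) occurs. Each such change adds at most $\kappa_2b$ in delays, so it lowers the cost by at least $\kappa_2b$. Thus $\kappa_2$ saves $\gamma=\omega P^{-5}/2$. Then $\kappa_2^3\gamma=\omega P/(2Q)$, and (10) holds.

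**Step 6: Fast runs.** Suppose it is the fast kind. We rearrange the weights by scanning the grid points in increasing order.

Suppose that $i$ is ready at $k$ and at most $16Q/P$ pools of $J$ are fast there. Using independent randomness, *call* at most one of these pools, each with probability $P/(Q\Lambda^{12})$. The total probability of a call at $k$ is at most $16\Lambda^{-12}$. A call to $j$ starts an *exchange* on the levels in $(k,k+L]$, truncated at $K$. On these levels $i$ and $j$ swap their normalized weights $h_iw'_{i,\cdot}$ and $h_jw_{j,\cdot}$. The call is ignored if an earlier exchange covers level $k+1$. Readiness and fastness always refer to the weights before swapping.

The normalized weights at a level are independent standard exponentials. The swap made at that level is determined by earlier levels and independent randomness. So the rearranged weights have the correct joint law.

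By (a) and Chernoff's bound, w.h.p. at most $16Q/P$ pools of $J$ are fast at every grid point. Condition on original weights for which this and the preceding high-probability statements hold. Calls at different grid points are then independent. Each fast pool is called with the same probability
$$\theta\ge\frac{\omega P}{8Q\Lambda^{12}}.$$

Wherever $\tilde\pi$ uses a pool $j$ during an exchange with $j$, use $i$ instead. No weight on the path increases, since $h_i\ge h_j$. Runs of $J$ have length at most $L$, so an exchange meets such a run in an initial or final piece. Each meeting adds at most $\kappa_1b$ in delays. At most $3\Lambda^{11}$ grid points can start an exchange that meets a given run. The expected extra cost per run of $J$ is therefore at most $3\theta b/\Lambda$.

Now consider a fast run of $j$ whose head ends at $k$. With probability at least $\theta(1-32/\Lambda)\ge\theta/2$, pool $j$ is called at $k$ and there is no call in $[k-2L,k)$. In that event no exchange covers the head, and the rest of the run has already passed to $i$. Hand the head to $i$ as well. By (c), the cost of the run falls by at least $b-\kappa_1b-b/4\ge b/2$.

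Up to a negligible term, the expected total reduction is at least
$$\frac\theta2\cdot\frac b2\cdot\frac{r_J}2-\frac{3\theta b}\Lambda\,r_J\ge\frac{\theta b\,r_J}{16}.$$
So $\kappa_1$ saves $\gamma=\theta/16$. Then $\kappa_1^3\gamma\ge\Lambda^{13}\omega/(128Q)$, and (10) holds. ∎

### D. Proof of Theorem 2

Choose $C$ so that $\max_ih_i\le W^{-5}$, and put $Y=5W$. Fix a pool $i$ and a delay $q$ for it, and let the other pools follow $\sigma$.

**Reduction to a single-block race.** By (4), w.h.p. every level $k$ has a pool $j\ne i$ with $q_j+w_{j,k}\le Y$. We compare the main chain with paths that use these pools one level at a time. This shows that the first $t$ levels of any run have total weight at most $tY$, and that a run of length $t$ has delay at most $tY$.

The probability that $\Lambda$ given weights of $j$ sum to at most $\Lambda Y$ is at most $(eYh_j)^\Lambda$. So w.h.p. all runs are shorter than $\Lambda$, and $m_i(q)$ is negligible for $q>\Lambda Y$. By Lemma 2, all supports lie in $[0,\Lambda Y]$.

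Call $j$ *quick near $k$* if $w_{j,l}+w_{j,l+1}\le2Y$ for some $l\in(k-\Lambda,k]$. This has probability at most $2\Lambda Y^2h_j^2$. On the preceding events, a level $k$ can lie in a run of $j$ of length at least two only if $j$ is quick near $k$. A level that forms a run by itself belongs to the minimizer of $q_j+w_{j,k}$.

Thus the events "$i$ owns level $k$" and "$i$ is that minimizer" can differ in only two ways. Either $i$ is quick near $k$, or $w_{i,k}\le Y$ and another pool is quick near $k$. The total probability of these is $O(h_i\Lambda W^{-2})$.

Put
$$\phi_j(t)=\mathbb E_{\sigma_j}e^{-h_j(t-q_j)^+},\qquad\Phi(t)=\prod_j\phi_j(t),\qquad\Psi(q)=\int_q^\infty\Phi(t)\,dt.$$
Pool $i$ is the minimizer with probability $h_i\int_q^\infty e^{-h_i(t-q)}\prod_{j\ne i}\phi_j(t)\,dt$. Both $e^{-h_i(t-q)}$ and $\phi_i(t)$ lie in $[1-h_it,1]$. Also $\int_0^\infty t\prod_{j\ne i}\phi_j(t)\,dt=O(W^2)$ by (4). Hence, uniformly in $i$ and $q$,
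$$m_i(q)=Kh_i\bigl(\Psi(q)+O(\Lambda W^{-2})\bigr).\tag{11}$$
It follows that every support point maximizes
$$f(q)=\frac{\beta+q}{\beta+1}\,\Psi(q)$$
over the feasible $q\le\Lambda Y$, up to an additive error $O(\Lambda^2/W)=o(1)$.

**Locating the supports.** Fix a small $\delta>0$, and let $q^-$ and $q^+$ be the smallest and largest support points of any pool. We show that both are within $2\delta$ of $q^*$. This is clear if $\bar q\le2\delta$, so assume otherwise.

We have $\Phi(0)=1$ and $\Phi(t+y)\ge e^{-y}\Phi(t)$ for $y\ge0$, with equality when $t\ge q^+$. Since $\Phi$ is nonincreasing, this gives
$$\Psi(q)\ge e^{-q},\qquad\Psi(q+\delta)\ge e^{-\delta}\Psi(q),\qquad\Psi(q^+-\delta)\ge(1+\delta)\Psi(q^+).$$
In particular $f(\delta)\ge\delta e^{-\delta}$, so support points maximize $f$ up to a factor $1-o(1)$.

If $q^+\ge q^*+2\delta$, then $\beta+q^+\ge1+2\delta$, and
$$f(q^+-\delta)\ge\frac{(1+\delta)^2}{1+2\delta}f(q^+).$$
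If $q^-\le q^*-2\delta$, then $\beta+q^-\le1-2\delta$, the delay $q^-+\delta$ is feasible, and
$$f(q^-+\delta)\ge\frac{(1-\delta)^2}{1-2\delta}f(q^-).$$
Both factors exceed one, so both cases are impossible for large $M$. This proves the first assertion.

Now $|\Psi(q)-1|\le4\delta$ on the supports, and (11) gives the second assertion. The upper bound on the overhead follows from (1). For the lower bound, the smallest weight at each level has mean one, and in expectation all but $o(K)$ levels form runs by themselves. So $\mathbb EX\ge K(1+q^*-2\delta-o(1))$. Finally, $\tau\ge X-q^+\ge X-2$. ∎

### E. Proof of Theorem 3

**Construction.** Take $M=K$, and put
$$s_1=\sqrt K,\qquad s_i=K^{1/2-4^{i-n-1}}\ \ (2\le i\le n),\qquad s_{n+1}=0.$$
Then $s_n=K^{1/4}$ and $2^n\le(\log K)^{1/4}$. For $i<n$, both $s_i/s_{i+1}$ and $s_i^3/(Ks_{i+1})$ are at least $e^{\sqrt{\log K}}$. This exceeds every fixed power of $\Lambda$.

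Choose the powers so that $h_1/h_i=1+1/s_i$ for $i\ge2$. Then $nh_i=1+o(1)$. In this proof we measure time in units of $1/h_1$. Weights have mean $1$ for pool 1, and mean $1+1/s_i$ for the others. Up to a common factor, the reward is $\beta'+q_i$ with $\beta'=h_1\beta\le\beta$. Choose the limit so that $\bar q=s_1$, and define
$$\mathcal B_i=[\Lambda^{-10}s_i,\Lambda^{10}s_i]\cap[0,s_1],\qquad\mathcal C_i=[s_i/2,\,s_i].$$

**The main chain.** Assume (2). For $p<j$ and an interval $I$ of length $L$,
$$w_p(I)-w_j(I)\le4\Lambda\sqrt L-\frac L{2s_j}\le8\Lambda^2s_j.\tag{12}$$
Call a profile *separated* if $q_j\ge\Lambda^4s_{j+1}$ for all $j$. Every profile in $\prod_i\mathcal B_i$ is separated.

At a separated profile, a stretch of the main chain that uses only pools $\ge j$ contains at most one run of $j$, and fewer than $2^{n-j+1}$ runs in all. We prove this by downward induction, the case $j=n$ being clear. Suppose two runs of $j$ have only pools $>j$ between them. Handing the levels between them to $j$ saves $q_j$ and adds at most $2^n\cdot8\Lambda^2s_{j+1}\le\Lambda^3s_{j+1}$ in weights. This is a contradiction, and the bound on the number of runs follows.

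Pool 1 appears on the main chain. Otherwise, handing all levels to it would change the cost by at most $s_1+2^{n+2}\Lambda\sqrt K-K/(2s_2)<0$.

A run of $j\ge2$ of length $L$ therefore lies in a maximal stretch of pools $\ge j$ that is adjacent to a run of some $p<j$. Handing this stretch to $p$ cannot lower the cost. So (12) gives
$$q_j\le4\Lambda\sqrt L-\frac L{2s_j}+\Lambda^3s_{j+1}.$$
Consequently,
$$L\le\Lambda^3s_j^2,\qquad q_j\le\Lambda^3s_j,\qquad\text{and}\qquad L\ge s_j^2/\Lambda^3\ \text{ if }q_j\in\mathcal C_j.\tag{13}$$
Pool 1 thus owns $K-o(K)$ levels in a single run, and $\tau\ge X-s_1\ge K-o(K)$. In the original time unit this gives $\mathrm{ov}\ge(1-o(1))/h_1$, which proves the first assertion.

**Payoffs.** Suppose $q_j\in\mathcal B_j$ for all $j\ne i$. We claim that
$$U_i\le s_i^3/\Lambda^5\ \text{ if }q_i\notin\mathcal B_i,\qquad U_i\ge s_i^3/\Lambda^4\ \text{ if }q_i\in\mathcal C_i.\tag{14}$$

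There are three cases for the upper bound.

- If $q_i<\Lambda^4s_{i+1}$, then $U_i\le K(\beta+\Lambda^4s_{i+1})\le s_i^3/\Lambda^5$.
- If $\Lambda^4s_{i+1}\le q_i<\Lambda^{-10}s_i$, the profile is separated. Then $m_i\le\Lambda^4s_i^2$, by (13) for $i\ge2$ and trivially for $i=1$. So $U_i\le2s_i^3/\Lambda^6$.
- If $q_i>\Lambda^{10}s_i$, then $i\ge2$ and $U_i$ is negligible by (13).

For $i=1$ the lower bound follows from the first assertion. Let $i\ge2$, $q_i\in\mathcal C_i$ and $u=\lceil s_i^2\rceil$. Consider the event that
$$w_i([1,u])\le u-7\sqrt u,\qquad w_p((k,u])\ge u-k-4\sqrt u\quad\text{for all }p<i,\ 0\le k<u.$$
By the central limit theorem, Kolmogorov's inequality and independence, its probability is at least $c2^{-n}$ for an absolute $c>0$. We show that $i$ appears on the main chain when this event and (2) hold.

Suppose it does not. Add the weights of the first $u$ levels of the main chain and the delays of the runs that end by level $u$. If a run of some $p<i$ ends by level $u$, this sum is at least
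$$u-2^{n+1}\Lambda\sqrt u+\Lambda^{-10}s_{i-1}\ge u.$$
Otherwise the first $u$ levels consist of pieces of pools $j>i$, followed by at most one piece of a pool $p<i$. By (2), a piece of length $L$ of a pool $j>i$ has weight at least $L+L/s_j-2\Lambda\sqrt L\ge L-\Lambda^2s_{i+1}$. The sum is then at least $u-5\sqrt u$.

Handing the first $u$ levels to $i$ replaces this sum by at most $u-7\sqrt u+s_i\le u-6\sqrt u$, a contradiction. So $i$ appears with probability at least $c2^{-n}-\mathrm{negl}$. The last bound in (13) now gives $m_i\ge2s_i^2/\Lambda^4$, which completes the proof of (14).

**Equilibrium and stability.** The game restricted to $\prod_i\mathcal B_i$ has a mixed equilibrium [8]. By (14), the product is closed under best responses in the sense of [1]. The restricted equilibrium is therefore an equilibrium of the full game.

Finally, put $y_i=\sigma_i(\mathcal B_i^c)/\sigma_i(\mathcal C_i)$. The states with $\sigma_i(\mathcal C_i)>0$ and $y_i<K^{-2}$ for all $i$ form a nonempty open set. At such a state, the opponents' mass outside their intervals changes any payoff by at most $nK^{-1}(\beta+\sqrt K)=o(1)$. By (14), every delay in $\mathcal C_i$ then pays at least one unit more than every delay outside $\mathcal B_i$. The replicator equation gives $\dot y_i\le-y_i$. Hence the open set is forward invariant, and $\sigma_i(\mathcal B_i^c)\le y_i$ tends to zero exponentially fast. ∎
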